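# PAC Exploration in Finite MDPs with Few Suboptimal Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known PAC-MDP bounds charge a learner for optimal state-action pairs, although taking such a pair loses nothing. We determine how much of this charge can be removed. Fix the number of actions, a discount factor $\gamma\ge1/2$, and a small accuracy and failure probability. Among algorithms that are PAC-MDP on all MDPs, the best possible sample complexity on $S$-state MDPs with at most $k$ suboptimal pairs is $\min\{kS^{2/3},S\}$, up to logarithmic factors. Randomized algorithms are judged with their random bits fixed. The sublinear upper bound comes from a new algorithm, which is computationally inefficient. Its constant is exponential in the horizon, as it must be. We also show that an admissible heuristic can rule out all suboptimal pairs but one and still leave a sample complexity of $\tilde\Omega(S/(\varepsilon^2(1-\gamma)^2))$.

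**Keywords:** reinforcement learning, PAC-MDP, admissible heuristics, lower bounds, distribution testing

## 1. Introduction

Strehl, Li and Littman (2009) bound the cost of exploration in terms of an admissible heuristic, that is, a known upper bound $U$ on $Q^*$. Their bound for R-MAX is proportional to

$$|\{(s,a):U(s,a)\ge V^*(s)-\varepsilon\}|. \tag{1}$$

This set contains the suboptimal pairs that the heuristic fails to exclude. It also contains every optimal pair, so it always has at least $S$ elements. Their bound for Delayed Q-learning likewise charges for every optimal pair whose value is overestimated. In the MDPs behind their lower bound, however, almost every state offers a wrong choice. Their results therefore leave open whether a learner must pay for the size of an MDP or only for its wrong choices.

We show that it must pay for both. Before abandoning an action, the learner has to verify that better behavior further on would not redeem it. We determine the cost of this verification.

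The rest of this section states the results and the model. Section 2 describes an algorithm, Section 3 analyzes it, and Section 4 proves the lower bounds.

### 1.1 Main Results

Suppose first that no informative heuristic is given, and that at most $k\ge1$ pairs satisfy $Q^*(s,a)<V^*(s)$. This is not promised to the algorithm, which must be PAC-MDP on every MDP. Fix $A\ge2$ actions, $\gamma\ge1/2$, $\varepsilon\le1/(24000(1-\gamma))$ and $\delta\le1/10$. The best achievable sample complexity on these MDPs is

$$\tilde\Theta\big(\min\{kS^{2/3},\,S\}\big). \tag{2}$$

The lower bound is Theorem 8. The upper bound is Theorem 3 when $k\le S^{1/3}$, and is attained by Delayed Q-learning (Strehl et al., 2006) otherwise.

Thus one wrong action costs about $S^{2/3}$ mistakes, and $S^{1/3}$ wrong actions already cost about as much as one in every state. The linear growth in $k$ does not follow from taking $k$ copies of a hard instance, which would give only $k(S/k)^{2/3}$. In our construction, the learner cannot tell which of the $k$ actions might lead into one large unexplored region, so it pays the full price for each.

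One might hope that pairs excluded by a heuristic need not count toward $k$. Theorem 9 refutes this. For the same range of $\gamma$ and $\varepsilon$ and all large $S$, there is a heuristic with which every PAC-MDP algorithm makes

$$\Omega\left(\frac{S}{\varepsilon^2(1-\gamma)^2\ln^4S}\right) \tag{3}$$

mistakes on some MDP in which only one pair counted by (1) is suboptimal. So the optimal pairs cannot be dropped from (1).

### 1.2 Markov Decision Processes and Heuristics

An MDP has $S$ states, $A\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma<1$. The agent follows one infinite trajectory, without resets. Write $H=1/(1-\gamma)$. The *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)$. The pair is *suboptimal* if its gap is positive, however small.

A heuristic $U$ is *admissible* if $Q^*\le U\le H$. We call a suboptimal pair *misleading* if $U(s,a)\ge V^*(s)-\varepsilon$. Under the trivial heuristic $U\equiv H$, every suboptimal pair is misleading.

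### 1.3 PAC-MDP Model

Strehl et al. (2009) model an algorithm as a function from histories to actions. We also allow a random seed, which we treat as part of the history. Let $\mathcal F_t$ consist of the seed and the trajectory up to the state $s_t$.

**Definition 1** (Kakade, 2003) *Timestep $t$ is a* **mistake** *if $\mathbf E[\sum_{j\ge0}\gamma^jr_{t+j}\mid\mathcal F_t]<V^*(s_t)-\varepsilon$. The* **sample complexity** *is the number of mistakes. An algorithm is* **PAC-MDP** *if, on every MDP, with probability at least $1-\delta$, its sample complexity and memory are polynomial in $S,A,H,1/\varepsilon,1/\delta$.*

Telescoping the Bellman equation gives

$$V^*(s_t)-\mathbf E\Big[\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,\mathcal F_t\Big]=\mathbf E\Big[\sum_{j\ge0}\gamma^j\Delta(s_{t+j},a_{t+j})\,\Big|\,\mathcal F_t\Big]. \tag{4}$$

In particular, taking an action with gap above $\varepsilon$ is a mistake. Our lower bounds count such actions. We do not claim them for the alternative definition that averages over the seed, under which rare random exploration is free.

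The lower bounds need only the following consequence of being PAC-MDP with $\delta\le1/10$.

**Definition 2** *Given $S,A,\gamma,\varepsilon$ and $U$, an algorithm is* **sound** *if, on every MDP for which $U$ is admissible, it makes finitely many mistakes with probability at least $9/10$.*

### 1.4 Related Work

Worst-case bounds have been sharpened by Lattimore and Hutter (2012), Dong et al. (2020) and Zhang et al. (2021), among others. These bounds are at least linear in $S$. The $\tilde O(SAH^7/\varepsilon^2)$ bound of Dong et al. shows that (3) is tight in $S$ and $\varepsilon$, up to logarithms.

The closest results concern episodic regret. Simchowitz and Jamieson (2019) show that optimistic algorithms pay for optimal pairs. Their example, like ours, has an action that leads at random to many states. Xu, Ma and Du (2021) avoid that cost with a non-optimistic algorithm. They also show that every consistent algorithm can be made to pay for tied actions, using a tree whose depth grows with $S$. At a fixed discount factor and accuracy, such a tree is too deep to matter, and (2) shows that the answer changes. Golowich and Moitra (2022) bound regret through a set of pairs with inaccurate predicted values, which includes overestimated optimal pairs. Theorem 9 shows that these pairs carry a real cost in the PAC-MDP model.

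The exponent $2/3$ comes from testing closeness of distributions, as does the device of hiding light elements among heavy ones (Batu et al., 2013; Valiant, 2011). Our moment matching follows the method of Valiant and Valiant (2011) and Wu and Yang (2019). Our test statistic is weighted like that of Canonne et al. (2018). Kong, Valiant and Brunskill (2020) showed, for linear contextual bandits, that an optimal value can be estimated with fewer samples than a good policy requires. We also use trajectory reuse (Kearns et al., 2000) and the halving argument (Littlestone, 1988).

## 2. Algorithm

If the gap $\Delta(s,a)$ is added to the reward of each pair, all policies have the same value. When few pairs are suboptimal, this correction is sparse. Our algorithm, *Audited Elimination*, guesses the correction and tests whether it makes all actions tie. It removes an action only after a guess passes this test, which we call an *audit*. A cheaper *screening* step chooses the states to audit.

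We may assume $\varepsilon\le1$ and $\delta\le1/2$. Set

$$\eta=\frac{\varepsilon}{2H},\qquad h=\Big\lceil H\ln\frac{32H^3}{\eta}\Big\rceil,\qquad \alpha=\frac{\eta}{64A^{h+1}hH^2},\qquad \ell=\lceil H\ln S\rceil,$$

$$\iota=C_0\ln\frac{SAH}{\delta},\qquad \tau=\frac{\alpha^3}{100(SA)^{1/3}},\qquad n=\Big\lceil\frac{2\cdot10^5\,\iota\,(SA)^{2/3}}{\alpha^6}\Big\rceil,$$

where $C_0$ is a large absolute constant. An action is *bad* if its gap exceeds $\eta$.

If $S<100A/\alpha^3$, the algorithm simply runs Delayed Q-learning with the trivial heuristic. The description and lemmas below assume $S\ge100A/\alpha^3$.

### 2.1 Audits

A *hypothesis* $g$ assigns to each pair a multiple of $1/S$ in $[0,H]$, with $\min_ag(s,a)=0$ at every state. Its weight is $w(g)=(S^2AH)^{-|\operatorname{supp}g|}$. The weights sum to at most $(1+1/(SA))^{SA}\le e$. Let $g^*$ be the hypothesis obtained by rounding $\Delta$ down. If at most $k$ pairs are suboptimal, then $w(g^*)\ge(S^2AH)^{-k}$.

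A *probe* from $s$ is a trajectory $x_0=s,a_0,r_0,x_1,\dots$ of $h+\ell$ steps, with each action uniform over all $A$ actions. For each probe, draw an independent uniform index $j\in\{0,\dots,h-1\}$ and an independent uniform action $b$. Define

$$y=(x_j,b),\qquad Z(g)=\frac{\mathbf 1[a_j=b]-1/A}{2H^2}\sum_{i=0}^{\ell-1}\gamma^i\big(r_{j+i}+g(x_{j+i},a_{j+i})\big)\in[-1,1].$$

A *batch* consists of $n$ probes from the same state, giving $(y_i,Z_i(g))$ for $i\le n$. Let $n_y$ be the number of $i$ with $y_i=y$. The statistic of the batch is

$$T(g)=\frac1n\sum_{y:\,n_y\ge2}\frac1{n_y-1}\sum_{i\ne i':\ y_i=y_{i'}=y}Z_i(g)Z_{i'}(g).$$

### 2.2 Screening

Each state is *open*, *flagged* or *settled*. Screening observes every timestep, including those inside probes, and selects no actions itself.

A visit to an open state $s$ starts a *window* of $h$ timesteps, unless it falls within an earlier window of $s$. Given an action $a$ and a deterministic stationary policy $\pi$, the *score* of a window is zero unless the agent took $a$ and then followed $\pi$ throughout. In that case the score is the discounted reward of the window, divided by the product of the probabilities with which its actions were drawn. Scores lie in $[0,HA^h]$.

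Let $\Pi_\kappa$ be the set of deterministic stationary policies that choose action 1 at all but at most $\kappa$ states. For $\kappa\in\{\lceil S^{2/3}\rceil,S\}$, put $m_\kappa=\lceil(16HA^h/\eta)^2\kappa\iota\rceil$. When an open state $s$ completes $m_\kappa$ windows, let $\tilde Q(s,a)$ be the largest average score over $\pi\in\Pi_\kappa$. The state is flagged if

$$\max_a\tilde Q(s,a)-\min_a\tilde Q(s,a)>\eta/2.$$

### 2.3 Action Selection

**Algorithm 1** (Audited Elimination)

Initially, every state $s$ is open, its enabled set $E(s)$ contains all actions, and its candidate is $g_s\equiv0$. The pool $\mathcal W$ contains all hypotheses. With screening running throughout, repeat the following at the current state $s$.

1. If $s$ is not flagged, take a uniformly random action from $E(s)$.
2. Otherwise, run a full probe from $s$. If this completes a new batch at $s$, then:
   - (a) Delete from $\mathcal W$ every $g$ with $T(g)>2\tau$.
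   - (b) If $T(g_s)\le4\tau$, mark $s$ settled and set $E(s)=\{a:g_s(s,a)\le\eta/2\}$.
   - (c) If $\mathcal W$ is nonempty, redraw $g_s$ from $\mathcal W$ with probability proportional to $w$.

## 3. PAC-MDP Analysis

**Theorem 3** *Audited Elimination is PAC-MDP. On any MDP with at most $k$ suboptimal pairs, where $1\le k\le S^{2/3}$, with probability at least $1-\delta$ its sample complexity is at most*

$$C\,kS^{2/3}\ln^3(2S/\delta),\qquad C=A^{O(H\ln(2H/\varepsilon))}.$$

*The algorithm is not given $k$.*

In this section, $O(\cdot)$ hides powers of $1/\alpha$. Lemmas 4–7 treat the algorithm's random choices as fresh draws. We condition on the seed only in the final step.

### 3.1 Analysis of One Batch

Let $Q_g$ and $V_g$ be the value functions of the uniformly random policy under rewards $r+g$. Put $D_g(x,a)=Q_g(x,a)-V_g(x)$, so that $|D_g|\le2H^2$.

For a probe from $s$, let $p_s$ be the law of $y$ and let $d_g(y)=\mathbf E[Z(g)\mid y]$. By the Markov property, $2AH^2d_g$ is the $\ell$-step truncation of $D_g$. Since $\gamma^\ell\le1/S$,

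$$\Big|d_g-\frac{D_g}{2AH^2}\Big|\le\frac1{AS}. \tag{5}$$

Conditioning on $y_1,\dots,y_n$ shows that a batch at $s$ has

$$F_s(g):=\mathbf E\,T(g)=\sum_yp_s(y)\big(1-(1-p_s(y))^{n-1}\big)d_g(y)^2. \tag{6}$$

**Lemma 4** *For each fixed $s$ and $g$, $\Pr(|T(g)-F_s(g)|>\tau)\le2e^{-\iota}$. Moreover, $F_s(g^*)\le\tau$.*

**Proof** Suppose a value $y$ occurs $q\ge2$ times and its inner sum in $T$ is $P$, so $|P|\le q(q-1)$. Adding a probe $(y,Z)$ changes $nT$ by

$$-\frac{P}{q(q-1)}+\frac{2Z}{q}\sum_{i:y_i=y}Z_i,$$

which has magnitude at most 3. For $q\le1$ the change is at most 2. Replacing a probe therefore changes $T$ by at most $6/n$. McDiarmid's inequality bounds the deviation probability by $2e^{-n\tau^2/18}\le2e^{-\iota}$.

Under rewards $r+\Delta$, the Bellman equation shows that every policy has action values $V^*(x)$ at every state $x$. Rounding lowers these values by at most $H/S$, so $|D_{g^*}|\le H/S$. By (5), $|d_{g^*}|\le1/S$, and hence $F_s(g^*)\le S^{-2}\le\tau$. ■

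**Lemma 5** *If $F_s(g)\le5\tau$, then $|g(s,a)-\Delta(s,a)|\le\eta/4$ for every action $a$.*

**Proof** Suppose that $\mathbf E_{p_s}|d_g|>\alpha$. The values $y$ with $p_s(y)\ge\alpha/(2SA)$ contribute more than $\alpha/2$ to this expectation. By Cauchy–Schwarz, they contribute more than $\alpha^2/4$ to $\mathbf E_{p_s}d_g^2$. For each of them,

$$1-(1-p_s(y))^{n-1}\ge\tfrac12\min\{1,(n-1)p_s(y)\}\ge\tfrac14\alpha(SA)^{-1/3}.$$

Then (6) gives $F_s(g)>\alpha^3(SA)^{-1/3}/16>5\tau$, a contradiction. Hence $\mathbf E_{p_s}|d_g|\le\alpha$, and (5) gives $\mathbf E_{p_s}|D_g|\le4AH^2\alpha$.

For any policy $\pi$, stationary or not, let $V_g^\pi$ be its value under rewards $r+g$. Telescoping gives

$$V_g^\pi(s)-V_g(s)=\sum_{j\ge0}\gamma^j\,\mathbf E_\pi D_g(x_j,a_j).$$

A path of at most $h$ actions is at most $A^h$ times as likely under $\pi$ as under the uniform policy. Therefore

$$|V_g^\pi(s)-V_g(s)|\le A^hh\,\mathbf E_{p_s}|D_g|+2H^3\gamma^h\le\eta/8.$$

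Apply this to two policies that begin with $a$. The first continues optimally for the original rewards, so its value is at least $Q^*(s,a)+g(s,a)$. The second continues with actions on which $g$ vanishes, so its value is at most $Q^*(s,a)+g(s,a)$. Thus

$$|Q^*(s,a)+g(s,a)-V_g(s)|\le\eta/8\quad\text{for all }a.$$

Since $\min_ag(s,a)=0$, this also gives $|V^*(s)-V_g(s)|\le\eta/8$. Subtracting proves the lemma. ■

### 3.2 The Number of Batches

Batches at different states are collected concurrently, and their order of completion can depend on their contents. The next lemma handles this dependence by a union bound over orders. For $q\in\{k,S\}$, where $k\le SA$ bounds the number of suboptimal pairs, define

$$J_q=\big\lceil8q+4\log_2(e/w(g^*))+32\ln(32/\delta)\big\rceil=O((q+k)\iota).$$

**Lemma 6** *With probability at least $1-\delta/4$, both of the following hold.*

1. *Every settled state retains all its optimal actions and no bad action.*
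2. *For $q\in\{k,S\}$, if at most $q$ states are ever flagged, then fewer than $J_q$ batches are completed.*

**Proof** Probes do not overlap, and given the past, a probe from $s$ has a fixed law. We may therefore draw independent batches in advance for each state and reveal their probes as needed.

The candidate tested on a batch is chosen before any part of that batch is revealed. Let $\bar J=\max\{J_k,J_S\}$. By Lemma 4, except with probability $4S\bar Je^{-\iota}\le\delta/8$, each of the first $\bar J$ batches at each state is accurate to within $\tau$ for both $g^*$ and its candidate. Call this event $\mathcal E$. On $\mathcal E$, the hypothesis $g^*$ survives the first $\bar J$ batches.

Fix $q$ and write $J=J_q$. Call $g$ *poor at $s$* if $F_s(g)>3\tau$. Number the batches in order of completion, and let $w_j$ be the weight of the pool after batch $j$. Call batch $j$ *unlucky* if the hypotheses that survive it and are poor at its state have total weight above $w_{j-1}/8$.

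Fix a sequence of $J$ states, and process the pre-drawn batches in that order. Each batch is then independent of the pool that precedes it. A poor hypothesis survives with probability at most $2e^{-\iota}$. By Markov's inequality, each batch is unlucky with conditional probability at most $16e^{-\iota}$. The probability that *some* sequence has at least $J/4$ unlucky batches is thus at most

$$S^J\,2^J\,(16e^{-\iota})^{J/4}\le2^{-J}\le\delta/32.$$

This bound covers the order that actually occurs.

Call a draw in step 2(c) *good* if the new candidate is not poor at its state. By the Azuma–Hoeffding inequality, except with probability $e^{-J/32}\le\delta/32$, the number of good draws among the first $J$ batches is at least the sum of their conditional probabilities minus $J/8$.

Exclude these failure events and suppose that $J$ batches are completed. Since $g^*$ survives, at most $\log_2(e/w(g^*))\le J/4$ of them have $w_j<w_{j-1}/2$. So at least $J/2$ batches have $w_j\ge w_{j-1}/2$ and are not unlucky. After each of these, the draw is good with probability at least $3/4$. There are consequently at least $3J/8-J/8>2q$ good draws.

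On $\mathcal E$, a good candidate is accepted at the next batch of its state. That batch causes one more draw, after which the state has no further batches. Each state therefore accounts for at most two good draws, so more than $q$ states were flagged. This proves claim 2. The total failure probability over both values of $q$ is at most $\delta/4$.

Taking $q=S$ shows that $\mathcal E$ covers every completed batch. Any accepted candidate thus has $F_s(g_s)\le5\tau$, and Lemma 5 gives claim 1. ■

### 3.3 Sample Complexity

**Lemma 7** *With probability at least $1-\delta/2$, the conclusions of Lemma 6 hold, and every screening step whose class $\Pi_\kappa$ contains an optimal policy has $|\tilde Q(s,a)-Q^*(s,a)|\le\eta/8$ for all $a$.*

**Proof** Consider an idealized run that is identical except that it never removes an optimal action. On the event of Lemma 6, it coincides with the real run.

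Condition on the past at the start of a window of $s$. The importance weights cancel the action probabilities. The expected score of $(a,\pi)$ is therefore the $h$-step value of taking $a$ and then following $\pi$, omitting paths that the agent cannot take. Rewards are nonnegative, so this is at most $Q^*(s,a)$. If $\pi$ is optimal, no path is omitted, because $s$ is open and optimal actions stay enabled. The expectation is then at least $Q^*(s,a)-H\gamma^h\ge Q^*(s,a)-\eta/16$.

The windows of $s$ are disjoint. By Azuma–Hoeffding, the average of $m_\kappa$ scores is within $\eta/16$ of the average of their conditional means, except with probability $2e^{-2\kappa\iota}$. Since $|\Pi_\kappa|\le(SA+1)^\kappa$, a union bound over $s,a,\pi$ and both values of $\kappa$ costs at most $\delta/4$. ■

**Proof** (of Theorem 3) If $S<100A/\alpha^3$, we use the guarantee of Strehl et al. (2006): Delayed Q-learning is PAC-MDP, with sample complexity at most $SA\cdot\mathrm{poly}(H/\varepsilon)\ln^2(2SA/\delta)$. This is within the stated bound.

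Otherwise, work on the event of Lemma 7. A screening step accurate to $\eta/8$ flags its state if the state has a bad action, and does not flag it if all its actions are optimal. Outside probes, bad actions are taken only at open states.

If $k\le S^{2/3}$, both policy classes contain an optimal policy. At most $k$ states are then flagged, and each state with a bad action is visited at most $hm_{\lceil S^{2/3}\rceil}$ times while open. Allowing for one incomplete batch per flagged state, the number of bad actions is at most

$$\zeta=(h+\ell)\,n\,(J_k+k)+k\,h\,m_{\lceil S^{2/3}\rceil}=O(kS^{2/3}\iota^3).$$

On an arbitrary MDP, $\Pi_S$ still contains an optimal policy, and we may take

$$\zeta=(h+\ell)\,n\,(J_S+S)+S\,h\,m_S=O(S^2\iota^3).$$

It remains to pass from bad actions to mistakes, which we do as in Theorem 10 of Strehl et al. (2009). Let $P_t$ be the probability, given $\mathcal F_t$, of a bad action during steps $t,\dots,t+h-1$. The right side of (4) is at most $\eta H+H^2\gamma^h+H^2P_t$. A mistake therefore has $P_t\ge p:=\varepsilon/(4H^2)$.

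Select mistakes greedily so that they are at least $h$ steps apart. The selected times are stopping times and begin disjoint intervals of length $h$. Each interval contains a bad action with conditional probability at least $p$. Let $m=\lceil8(\zeta+\ln(2/\delta))/p\rceil$. By a Chernoff bound, the probability that $m$ times are selected while at most $\zeta$ bad actions occur is at most $\delta/2$. With probability at least $1-\delta$, there are thus at most $hm=O(\zeta)$ mistakes.

Since $1/\alpha\le S$, this is polynomial on every MDP. The algorithm needs to store only its probes, windows and candidates, because hypotheses and policies can be enumerated one at a time. Hence it is PAC-MDP. ■

## 4. Two Lower Bounds

Both theorems assume $A\ge2$, $\gamma\ge1/2$, $0<\varepsilon\le H/24000$, and that $S$ exceeds an absolute constant. All implied constants are absolute. Auxiliary symbols from Sections 2 and 3 are reused with new meanings.

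**Theorem 8** *Let $U\equiv H$ and $k\ge1$. For every sound algorithm there is an MDP with at most $k$ suboptimal pairs on which, with probability at least $1/2$, the sample complexity is*

$$\Omega\big(\min\{kS^{2/3},\,S/\ln^2S\}\big).$$

**Theorem 9** *There is a heuristic $U$, depending only on $S,A,\gamma,\varepsilon$, with the following property. For every sound algorithm there is an MDP for which $U$ is admissible, exactly one pair is misleading, and with probability at least $1/2$ the sample complexity is $\Omega(SH^2/(\varepsilon^2\ln^4S))$.*

### 4.1 A Family of MDPs

The states are some *gates*, three states $o,+,-$, and the remaining states, called *leaves*. The agent starts at a gate. The reward is 1 at $+$ and 0 elsewhere. The transitions are as follows.

- At $+$ and $-$, every action stays put with probability $\gamma$ and otherwise moves to a uniformly random gate.
- At gate $s$, action 1 is *risky* and moves to a leaf drawn from a distribution $P_s$. The other actions are *safe* and move to $o$.
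- At $o$, every action moves to $+$ with probability $v$ and otherwise to $-$.
- At leaf $x$, a coin with heads probability $\mu_x$ is tossed. Action 1 moves to $+$ on heads and to $-$ on tails. In *version I*, the other actions do the opposite. In *version II*, they ignore the coin and move to $+$ with probability $u$, and otherwise to $-$.

The states $+$ and $-$ are adapted from Strehl et al. (2009) and Lattimore and Hutter (2012). Every algorithm visits every gate infinitely often, almost surely.

Let $v_s$ be the mean, under $P_s$, of the best probability of moving from the leaf to $+$. Let $\bar v$ be the average over gates of $\max\{v,v_s\}$. Put $B=1/(1-\gamma^2)$ and $\rho=\gamma^3/(1+\gamma-\gamma^3)\le1$. Solving the Bellman equations gives $V^*(-)=\rho B\bar v$ and $V^*(+)=B+V^*(-)$. Hence, if action $a$ moves from leaf $x$ to $+$ with probability $p$,

$$Q^*(x,a)=\gamma B(p+\rho\bar v),\qquad Q^*(s,1)-Q^*(s,2)=\gamma^2B(v_s-v). \tag{7}$$

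Note that $\gamma^2B\ge H/6$.

We generate gates at random. A *type* is a nonzero vector $z=(z_1,z_2)\ge0$, with *weight* $|z|=z_1+z_2$. A *profile* $\nu$ is a finitely supported measure on types, and $\langle z\rangle$ denotes unit mass at $z$. To draw a gate from $\nu$:

1. Take an independent Poisson number of leaves of each type $z$, with mean $\nu(\{z\})$.
2. Choose their identities uniformly, without replacement, among the leaves not used by other gates.
3. Give a leaf $x$ of type $z$ probability $P_s(x)\propto|z|$ and bias $\mu_x=z_1/|z|$.

Unused leaves have bias $1/2$. In our applications, the probability that a gate gets no leaves, or that the leaves run out, is $o(1)$ as $S\to\infty$. We define the gate arbitrarily in those cases.

For integers $i,j\ge0$ with $i+j\ge1$, let

$$m_{ij}(\nu)=\int e^{-|z|}\frac{z_1^iz_2^j}{i!\,j!}\,d\nu(z).$$

Let $d(\nu_0,\nu_1)$ be the total variation distance between two arrays of independent Poisson variables with means $m_{ij}(\nu_0)$ and $m_{ij}(\nu_1)$.

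**Lemma 10** *Fix all gates but $s$. Obtain $M_0$ and $M_1$ by drawing gate $s$ from $\nu_0$ and $\nu_1$, respectively. Suppose that $n\to\infty$ and that, with probability $1-o(1)$:*

1. *in both MDPs the leaves suffice, and the leaves of $s$ have total weight at least $2n$;*
2. *in $M_1$, the heuristic is admissible and the safe actions at $s$ have gap above $\varepsilon$.*

*Then a sound algorithm run on $M_0$ takes the risky action at $s$ at most $n$ times with probability at most $1/10+d(\nu_0,\nu_1)+o(1)$.*

**Proof** An *outcome* of the risky action is the leaf reached together with its coin toss. Draw an infinite sequence of outcomes in advance. Keep an initial segment whose length is Poisson, with mean equal to the total weight of the gate.

A leaf of type $z$ shows independent Poisson numbers of heads and tails in this segment, with means $z_1$ and $z_2$. Let $N_{ij}$ count the leaves showing $i$ heads and $j$ tails. By Poisson thinning, the $N_{ij}$ are independent Poisson variables with means $m_{ij}(\nu)$.

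Conditioning on the gate being well defined changes probabilities by $o(1)$. The law of the segment is then invariant under permutations of its positions and of the available leaves. Given $(N_{ij})$, the segment is therefore uniform over all sequences with those counts, under either profile. Its length is at least $n$ with probability $1-o(1)$. So the laws of the first $n$ outcomes in $M_0$ and $M_1$ differ by at most $d(\nu_0,\nu_1)+o(1)$.

The leaves of $s$ can be reached only through its risky action. The event that this action is taken at most $n$ times is thus determined by the first $n$ outcomes and by independent randomness common to both MDPs. In $M_1$, under condition 2, the event forces infinitely many mistakes. Its probability there is at most $1/10+o(1)$, and the lemma follows. ■

Both pairs of profiles come from the next lemma, whose proof is deferred to Section 4.4. Throughout, $L=\lceil\ln S\rceil$ and $K=4L^2$. Note that $L!$ grows faster than any power of $S$.

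**Lemma 11** *There are finitely many points $t_r\in[1,K]$ and real numbers $c_r$ such that $\sum_r|c_r|t_r\le36$ and $\sum_rc_rp(t_r)=p(0)$ for every polynomial $p$ of degree at most $L$.*

### 4.2 Few Suboptimal Pairs

We construct a gate with about $S^{2/3}\ln^2S$ leaves, all fair, that resembles a gate with $\Omega(S)$ biased leaves. Many gates of the first kind fit in one MDP.

**Proof** (of Theorem 8) Use version I with $v=1/2+1/1000$. Let $n=\lfloor cS^{2/3}\rfloor$ for a small absolute constant $c$, and put

$$N=\frac S{10},\qquad\theta=\frac nN,\qquad\lambda_r=\frac{t_r}K,\qquad a_r=\frac{c_re^{\lambda_r}}{\lambda_r}.$$

Write $f(\lambda)=(\lambda/2,\lambda/2)$ for the fair type of weight $\lambda$. Define the nonnegative measures

$$\nu_0=3n\langle f(1)\rangle+n\sum_r|a_r|\langle f(\lambda_r)\rangle,$$

$$\nu_1=\nu_0-n\sum_ra_r\langle f(\lambda_r)\rangle+\frac{Ne^\theta}2\big(\langle(\theta,0)\rangle+\langle(0,\theta)\rangle\big).$$

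Their masses are at most $100Kn$ and $200Kn+2N$. Let $M_0$ have $k'=\min\{k,\lfloor S/(1000Kn)\rfloor\}$ gates, all drawn from $\nu_0$. With probability $1-o(1)$ they use at most $S/4$ leaves, and enough remain to redraw any one gate from $\nu_1$.

Under either profile, the expected total weight is between $3n$ and $201n$. Under $\nu_1$, the biased leaves have expected weight at least $n$. All individual weights are at most 1. By Chebyshev's inequality, with probability $1-o(1)$ the total weight is at least $2n$, and under $\nu_1$ the biased leaves carry at least $1/250$ of it.

Thus $v_s=1/2$ under $\nu_0$, while $v_s\ge1/2+1/500$ under $\nu_1$. By (7), the risky action in the first case and the safe actions in the second have gap at least $H/6000>\varepsilon$. The $k'$ risky actions are the only suboptimal pairs of $M_0$.

We now bound $d(\nu_0,\nu_1)$. For $i+j=l\ge1$,

$$m_{ij}(\nu_1)-m_{ij}(\nu_0)=-\frac{n2^{-l}}{i!\,j!}\sum_rc_r\lambda_r^{l-1}+\mathbf 1[ij=0]\,\frac{N\theta^l}{2\,l!}.$$

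For $l=1$ the two terms cancel. By Lemma 11, the sum over $r$ vanishes for $2\le l\le L+1$, and it always has magnitude at most 36. Also, $m_{ij}(\nu_0)\ge n2^{-l}/(i!\,j!)$. Using $\sum_{i+j=l}2^{-l}/(i!\,j!)=1/l!$, we obtain

$$\sum_{i,j}\frac{(m_{ij}(\nu_1)-m_{ij}(\nu_0))^2}{m_{ij}(\nu_0)}\le2\cdot36^2\,n\sum_{l>L+1}\frac1{l!}+\frac{N^2}n\sum_{l\ge2}\frac{(2\theta^2)^l}{l!}=o(1)+O\Big(\frac{n^3}{N^2}\Big).$$

The left side bounds the Kullback–Leibler divergence between the Poisson arrays. For small $c$, Pinsker's inequality gives $d(\nu_0,\nu_1)\le1/20$.

Apply Lemma 10 to each gate, conditioning on the others. Each risky action is taken at most $n$ times with probability at most $1/5$. By Markov's inequality, with probability at least $3/5$, at least half of the risky actions are taken more than $n$ times. Some well-defined realization of $M_0$ therefore causes at least $k'n/2$ mistakes with probability at least $1/2$. ■

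### 4.3 One Misleading Pair

**Proof** (of Theorem 9) Use version II with one gate $s$. Put

$$\beta=\frac{6000\,\varepsilon}H\le\frac14,\qquad u=\frac{1-\beta}2,\qquad\lambda=\frac1{(4\beta K)^2},\qquad N=\frac S{100},\qquad n=\Big\lfloor\frac{\lambda N}4\Big\rfloor.$$

Consider the types $z(t)=\lambda(\frac12-\beta+2\beta t,\ \frac12+\beta)$. The bias is $1/2-\beta<u$ at $t=0$, and is at least $1/2$ for $t\ge1$. With $c_r^+$ and $c_r^-$ the positive and negative parts of $c_r$, define

$$\nu_0=N\sum_rc_r^+\langle z(t_r)\rangle,\qquad\nu_1=N\langle z(0)\rangle+N\sum_rc_r^-\langle z(t_r)\rangle.$$

*Values.* Let $X$ be the number of leaves drawn, $Y$ the sum of their parameters $t$, and $X_0$ the number with $t=0$. Their total weight is $\lambda(X+2\beta Y)$, and

$$v_s=\frac12+\beta\,\frac{Y-X+X_0/2}{X+2\beta Y}.$$

By Lemma 11 in degrees 0 and 1, the means $\mathbf EX=\omega N$ and $\mathbf EY=\omega'N$ are the same under both profiles, with $1\le\omega\le\omega'\le36$. The variances of $X$, $Y$ and $X_0$ are $O(KN)$, so each is within $o(N)$ of its mean with probability $1-o(1)$. This gives condition 1 of Lemma 10. Also $n\to\infty$, because $\lambda\ge K^{-2}$.

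Let $W=\omega+2\beta\omega'\in[1,54]$ and $\xi=\beta/(16W)$. Choose

$$v=\frac12+\frac{\beta(\omega'-\omega)}W+6\xi,$$

which lies in $[0,1]$. With probability $1-o(1)$, uniformly in $\beta$, we have $v_s\le v-5\xi$ in $M_0$ and $v+\xi\le v_s\le v+3\xi$ in $M_1$. Since $\gamma^2B\xi\ge H\beta/5184>\varepsilon$, the risky action in $M_0$ and the safe actions in $M_1$ have gap above $\varepsilon$.

*The heuristic.* For every leaf $x$ and action $a\ne1$, set

$$U(x,a)=\gamma B\big(u+\rho(v+3\xi)\big)\le H.$$

Set $U=H$ elsewhere. By (7), $U$ is admissible in both MDPs. In $M_0$ we have $\bar v=v$, and every leaf has bias at least $1/2$. So for $a\ne1$,

$$V^*(x)-U(x,a)\ge\gamma B(\beta/2-3\xi)\ge5\gamma B\xi>\varepsilon.$$

The risky action is therefore the only misleading pair of $M_0$.

*Indistinguishability.* Let $\phi_a$ be the Poisson mass function with mean $a$. Put $R=\lambda(1/2-\beta)$ and $b=2\beta\lambda$, so that $b^2K^2/R\le1$. Then

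$$m_{ij}(\nu_1)-m_{ij}(\nu_0)=N\psi(i)\,\phi_{\lambda(1/2+\beta)}(j),\qquad\psi=\phi_R-\sum_rc_r\phi_{R+bt_r}.$$

Direct summation gives $\sum_i\phi_{R+a}(i)\phi_{R+a'}(i)/\phi_R(i)=e^{aa'/R}$. Apply Cauchy–Schwarz, expand this exponential, and use Lemma 11:

$$\|\psi\|_1^2\le\sum_i\frac{\psi(i)^2}{\phi_R(i)}=\sum_{l\ge0}\frac{(b^2/R)^l}{l!}\Big(\mathbf 1[l=0]-\sum_rc_rt_r^l\Big)^2\le36^2\sum_{l>L}\frac1{l!}.$$

The total variation distance between Poisson arrays is at most the sum of the absolute differences of their means. Hence $d(\nu_0,\nu_1)\le N\|\psi\|_1=o(1)$.

By Lemma 10, the algorithm takes the risky action in $M_0$ more than $n=\Omega(SH^2/(\varepsilon^2\ln^4S))$ times with probability at least $9/10-o(1)$. Fixing a suitable realization of $M_0$ completes the proof. ■

### 4.4 The Extrapolation Lemma

**Proof** (of Lemma 11) Let $T_m$ be the Chebyshev polynomial of degree $m$. Let $t_0,\dots,t_{2L}$ be the points of $[1,K]$ at which $T_{2L}((K+1-2t)/(K-1))$ equals $\pm1$. Let $b_r$ be the Lagrange interpolation weights of these points for evaluation at 0. Since 0 lies outside $[1,K]$, the weights alternate in sign, as do the values of the polynomial. Hence

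$$\sum_r|b_r|=T_{2L}\Big(\frac{K+1}{K-1}\Big)\le\Big(\frac{2L+1}{2L-1}\Big)^{2L}\le9.$$

The polynomial $q(t)=2(1-T_L(1-2t/K))/t$ has degree $L-1$. It satisfies $q(0)=4L^2/K=1$, and $0\le q(t)\le4/t$ on $[1,K]$. Set $c_r=b_rq(t_r)$. Then $\sum_r|c_r|t_r\le36$, and interpolating $pq$ gives $\sum_rc_rp(t_r)=p(0)$. ■

### 4.5 Dependence on the Horizon

A tree in the style of Xu et al. (2021) shows that the constant in Theorem 3 must be exponential in $H$. Take version I with one gate and $v=3/4$. Let the risky action enter a deterministic binary tree of depth $D=\lfloor H\rfloor$ with fair leaves, and lengthen the safe route by $D$ steps. Then $S=O(2^D)$, and only the risky action is suboptimal.

Changing any one leaf to bias 1 makes the safe actions suboptimal instead. In both cases the gap is $\gamma^{D+2}B/4\ge H/128>\varepsilon$. The two MDPs behave identically until that leaf is reached, so a sound algorithm visits each leaf of the first MDP with probability at least $9/10$. With probability at least $4/5$ it visits half of them, making $\Omega(S)$ mistakes with $k=1$. This forces $C\ge2^{\Omega(H)}$ for large $H$.

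## 5. Conclusion

For a fixed number of actions, discount factor $\gamma\ge1/2$ and small accuracy, $k$ suboptimal pairs cost a PAC-MDP learner $\tilde\Theta(\min\{kS^{2/3},S\})$ mistakes in the worst case. The linear dependence on $S$ in existing bounds can thus be improved by a polynomial factor exactly when $k$ is polynomially smaller than $S^{1/3}$. A heuristic that excludes all but one suboptimal pair gives no such guarantee.

Our algorithm enumerates exponentially many hypotheses and policies. Whether its sample complexity can be attained with polynomial computation remains open, as does the exact joint dependence on $A$, $\varepsilon$ and $\gamma$.

## References

T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

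K. Dong, Y. Wang, X. Chen, and L. Wang. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. *ICLR*, 2020.

N. Golowich and A. Moitra. Can Q-learning be improved with advice? *COLT*, 2022.

S. M. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS 12*, 2000.

W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. *ALT*, 2012.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.

A. L. Strehl, L. Li, and M. L. Littman. Reinforcement learning in finite MDPs: PAC analysis. *JMLR*, 10:2413–2444, 2009.

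A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. *ICML*, 2006.

G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

H. Xu, T. Ma, and S. S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*, 2021.

Z. Zhang, Y. Zhou, and X. Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. *ICML*, 2021.
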